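# Optimal efficiency of a posteriori error estimates for the Poisson problem under limited communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel a posteriori error estimates contain a coarsest-level term that becomes expensive when the coarsest problem is large. We study how much communication such estimates need for the Poisson problem with homogeneous Dirichlet conditions. We consider deterministic, possibly nonlinear procedures that combine computations on sets of diameter $R$ with global sums. Local work and setup are free. All but $m$ of the sums are insensitive to local sign changes of the data, and for $m\ge1$ a continuity assumption is imposed. If the $m$ sums are formed simultaneously, then on every Lipschitz polytope the best efficiency of a guaranteed bound on the total error differs by at most one from $2/(R\sqrt{\lambda_{m+1}})$, where $\lambda_j$ are the Dirichlet eigenvalues. Forming them adaptively reduces this leading term by at most a factor of six. In both cases the worst value over domains with $\lambda_{m+1}\ge\lambda$ is exactly $\coth(R\sqrt\lambda/2)$. For the coarsest-level term on quasi-uniform meshes, conjugate gradients with exact spectral deflation and the Gauss–Radau bound attain the lower bound for simultaneous sums up to a constant. A similar lower bound, without continuity, holds for finite word length.

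## 1 Introduction

A hierarchy of nested finite element spaces provides two-sided estimates of the algebraic and total errors [2–4]. The terms belonging to the fine levels are sums of local quantities. The remaining term is $\mathbf r_0^*\mathbf A_0^{-1}\mathbf r_0$, with the stiffness matrix $\mathbf A_0$ and the residual vector $\mathbf r_0$ of the coarsest level. It couples all parts of the domain.

Vacek, Papež and Strakoš [1] treat the case in which $\mathbf A_0$ is too large to be factorized. Their experiments show that robustness is lost both with a diagonal approximation and with a fixed number of conjugate gradient (CG) iterations. They restore it by a stopping criterion for preconditioned CG (PCG). The iteration counts they report roughly double with each refinement of the coarsest mesh. Since only one number is wanted, and only up to a constant factor, one may hope for something much cheaper.

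Existing lower bounds do not decide this question. The need for a coarse space in domain decomposition is classical [5], and the lower bounds surveyed in [6] concern particular linear preconditioners. The bounds in [7] concern the parallel time needed to compute a solution. In lower bounds on matrix–vector products, such as [8], the matrix is hidden from the algorithm, whereas here it is known in advance. The closest result on error estimation that we know of is due to Li [9]. He uses two indistinguishable problems to show that finite-range indicators cannot be robust with respect to a coefficient contrast. His indicators use no global information, which excludes CG.

This paper considers procedures that perform arbitrary computations on sets of diameter $R$ and form global sums. Sums that are insensitive to local sign changes, such as the inner products in CG, are unlimited. There are $m$ other sums, such as inner products with deflation vectors, subject to a continuity assumption. The main contribution is that, when these $m$ sums are formed simultaneously, the optimal efficiency for the total error satisfies
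$$
\frac{2}{R\sqrt{\lambda_{m+1}}}-\frac2\pi\;\le\;C^{\mathrm b}_{\mathrm{opt}}\;\le\;\frac{2}{R\sqrt{\lambda_{m+1}}}+1
$$
on every domain. The lower bound has counterparts for adaptive sums and for the algebraic error. On quasi-uniform meshes it shows that the procedure of [1], with a suitable diagonal preconditioner and the Gauss–Radau bound, uses the optimal order of neighbour exchanges among procedures with $m=0$. It also determines how much deflation can save.

Several ingredients are borrowed. Splitting the processors into two groups and exchanging their inputs is the fooling-set method of communication complexity [10]; see [11] for a related use in optimization. The Borsuk–Ulam theorem is used as in the theory of nonlinear widths [12]. The upper bounds rest on finite propagation speed [13], deflation [14], and Gauss quadrature [15, 16]. The main new ingredient is a family of residuals that makes these tools meet, with the same leading constant, on an arbitrary domain.

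Section 2 defines the procedures, and Section 3 constructs the residuals. The main results are proved in Section 4 and applied to the coarsest-level term in Section 5. Section 6 treats finite word length and randomization, and Section 7 concludes. Three auxiliary results of a standard kind are proved in Appendix A.

## 2 Model problem, procedures, and notation

### 2.1 Discretization, errors, and eigenvalues

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polytope. For $f\in L^2(\Omega)$, let $u\in H_0^1(\Omega)$ solve $-\Delta u=f$. Functions in $H_0^1(\Omega)$ are extended by zero, and $\|\cdot\|$ is the $L^2$-norm.

Let $\mathcal T_0,\dots,\mathcal T_J$ be conforming simplicial meshes obtained by uniform refinement. Let $V_0\subset\dots\subset V_J\subset H_0^1(\Omega)$ be the spaces of continuous piecewise linear functions, with $N_0=\dim V_0\ge1$. The largest element diameter in $\mathcal T_j$ is $h_j$.

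The *data* are a right-hand side $f$ and an approximation $v_J\in V_J$ of the Galerkin solution $u_J$. The residual and its dual norms are
$$
\langle r,w\rangle=\int_\Omega fw-\nabla v_J\cdot\nabla w,\qquad \|r\|_{W^\#}=\sup_{0\ne w\in W}\frac{\langle r,w\rangle}{\|\nabla w\|},
$$
where $W$ is $V_0$, $V_J$, or $H_0^1(\Omega)$. In the last case we write $\|r\|_{-1}$. The three norms are the coarsest-level term, the algebraic error, and the total error:
$$
(\mathbf r_0^*\mathbf A_0^{-1}\mathbf r_0)^{1/2}=\|r\|_{V_0^\#}\le\|\nabla(u_J-v_J)\|=\|r\|_{V_J^\#}\le\|\nabla(u-v_J)\|=\|r\|_{-1}.\tag{1}
$$
Here $\mathbf r_j$ contains the values of $r$ on the hat functions of $V_j$.

An estimate $\eta$ has *efficiency $C$* for one of these quantities, say $E$, if $E\le\eta\le CE$ for all data. Any two-sided estimate can be scaled to this form.

Let $\lambda_1(W)\le\lambda_2(W)\le\cdots$ be the eigenvalues associated with the quotient $\|\nabla y\|^2/\|y\|^2$ on $W$, and write $\lambda_n=\lambda_n(H_0^1(\Omega))$. On the span $U_n(W)$ of the first $n$ eigenfunctions,
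$$
\|\nabla y\|^2\le\lambda_n(W)\|y\|^2.\tag{2}
$$

### 2.2 Procedures with limited communication

A *procedure* has finitely many processors $p$. Each reads the data on an open set $\omega_p\subset\Omega$, called its *view*. The procedure performs finitely many scalar *reductions*
$$
s_t=\sum_p g_{t,p}\big(f|_{\omega_p},v_J|_{\omega_p};s_{<t}\big),\qquad s_{<t}=(s_1,\dots,s_{t-1}),
$$
and returns a function $\eta$ of their results. The views and all functions may depend on the domain and the meshes in any way. Thus any setup that does not involve the data is free.

A reduction is *even* if $g_{t,p}(-f,-v_J;s)=g_{t,p}(f,v_J;s)$ for all $p$ and all arguments. Otherwise it is *signed*. We count only signed reductions.

We require the functions $g_{t,p}$ to be continuous up to and including the last signed reduction. Some such condition is needed to prevent many numbers from being encoded in the digits of one. No continuity is required of later reductions, of the final formula, or of procedures with only even reductions.

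A procedure is *batched* if its signed reductions are consecutive and none uses the result of another. It has *range $R$* if all views have diameter at most $R$. It has *width $R$* if there is a unit vector $\mathbf n$ such that $|(x-x')\cdot\mathbf n|\le R$ whenever $x,x'$ lie in one view. Range $R$ implies width $R$ in every direction.

### 2.3 Multilevel estimates as procedures

Suppose that each node of $\mathcal T_0$ stores the data on its patch of elements. In one *exchange*, nodes send messages of any size along the nonzero entries of $\mathbf A_0$. Consider $k$ exchanges interleaved with reductions. The state of a node then depends only on the results of the reductions and on the data in the patches of the nodes at most $k$ steps away.

A procedure whose views lie in such unions of patches is called a *$k$-step procedure*. It has range $2(k+1)h_0$. A scalar sent over a longer distance, for example on a deeper level of an algebraic multigrid hierarchy, counts as a reduction with one nonzero summand.

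The algebraic error estimate of [1, Section 5.4] is a constant multiple of $(\eta_{\mathrm f}^2+\mu_k^2+\zeta_k^2)^{1/2}$. Here $\eta_{\mathrm f}^2=\sum_{j=1}^J\mathbf r_j^*\mathbf D_j^{-1}\mathbf r_j$, and $\mathbf D_j$ is the diagonal of the stiffness matrix on level $j$. The numbers $\mu_k^2$ and $\mu_k^2+\zeta_k^2$ are lower and upper bounds on $\mathbf r_0^*\mathbf A_0^{-1}\mathbf r_0$ from $k$ PCG iterations. The iteration stops when
$$
\zeta_k^2\le\theta(\eta_{\mathrm f}^2+\mu_k^2).\tag{3}
$$
The resulting efficiency depends only on $\theta$, $d$, and the shape regularity of $\mathcal T_0$.

Once the results of earlier reductions are fixed, all vectors in PCG are linear in the data. Their inner products are therefore even reductions, and so is $\eta_{\mathrm f}^2$. With a diagonal preconditioner, the Gauss–Radau bound, and at most $k$ iterations, this estimate is a $k$-step procedure without signed reductions.

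## 3 Residuals that cannot be distinguished

In this section $v_J=0$, so that $r=f$. We construct pairs of right-hand sides that differ only by local signs but have very different dual norms. We then show that a procedure with few signed reductions returns the same value on one such pair.

### 3.1 Construction of the residuals

Write $x=(x_1,x')$. For $\varepsilon>0$ put $\tau=R+\varepsilon$ and consider the slabs
$$
S_j=\{x:\ j\tau<x_1<j\tau+\varepsilon\},\qquad S=\bigcup_{j\in\mathbb Z}S_j.
$$
A set of width $R$ in the direction $\mathbf e_1$ meets at most one slab. Let $\sigma=(-1)^j$ on $S_j$ and $\sigma=0$ elsewhere. Define an averaging operator and its $L^2$-adjoint by
$$
Mw(x)=\tfrac12\big(w(x)+w(x+\tau\mathbf e_1)\big),\qquad M^*w(x)=\tfrac12\big(w(x)+w(x-\tau\mathbf e_1)\big).
$$
For $y\in H_0^1(\Omega)$ set
$$
f_y^+=\frac\tau\varepsilon M^*(\mathbf 1_SMy),\qquad f_y^-=\sigma f_y^+,\qquad [y]^2=\frac\tau\varepsilon\int_S(My)^2.
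$$
Both functions vanish outside $S$. We restrict them to $\Omega$, which does not change their action on $H_0^1(\Omega)$.

**Lemma 1.** *For all $y\in H_0^1(\Omega)$,*
$$
\int_\Omega f_y^+y=[y]^2,\qquad \|f_y^\pm\|\le\sqrt{\tau/\varepsilon}\,[y],\qquad \|f_y^-\|_{-1}\le\frac\tau2[y].\tag{4}
$$
*If $y\in U_n(W)$ and $\delta=\lambda_n(W)^{-1/2}-\tau/\pi$, then*
$$
[y]\ge\delta\|\nabla y\|,\qquad \|f_y^+\|_{W^\#}\ge\delta[y].\tag{5}
$$

*Proof.* The first two statements in (4) follow from the definitions and from $\|M^*\|\le1$. For the third, let $w\in H_0^1(\Omega)$. Since $\sigma(x+\tau\mathbf e_1)=-\sigma(x)$,
$$
\int_\Omega f_y^-w=\frac\tau\varepsilon\int_SMy\,M(\sigma w)=\frac\tau{2\varepsilon}\int_S\sigma\,My\,\big(w-w(\cdot+\tau\mathbf e_1)\big).
$$
For fixed $s\in(0,\varepsilon)$ and almost every $x'$, the Cauchy–Schwarz inequality gives
$$
\sum_j|w(s+j\tau+\tau,x')-w(s+j\tau,x')|^2\le\tau\int_{\mathbb R}|\partial_1w(x_1,x')|^2\,dx_1.
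$$
Integrating in $s$ and $x'$, we obtain
$$
\frac\tau\varepsilon\int_S|w-w(\cdot+\tau\mathbf e_1)|^2\le\tau^2\|\nabla w\|^2.
$$
Another application of the Cauchy–Schwarz inequality completes the proof of (4).

Next let $z\in H^1(0,\tau)$. The function $z-\frac12(z(0)+z(\tau))$ has opposite values at the two endpoints. Its antiperiodic extension is a $2\tau$-periodic $H^1$-function with mean zero. Wirtinger's inequality therefore gives
$$
\big\|z-\tfrac12(z(0)+z(\tau))\big\|_{L^2(0,\tau)}\le\frac\tau\pi\|z'\|_{L^2(0,\tau)}.
$$
For $s\in(0,\varepsilon)$, let $\bar y_s(x)=My(s+j\tau,x')$ when $s+j\tau<x_1<s+j\tau+\tau$. Applying the last inequality on each such segment yields $\|y-\bar y_s\|\le(\tau/\pi)\|\nabla y\|$, with norms over $\mathbb R^d$. The mean of $\|\bar y_s\|^2$ over $s$ equals $[y]^2$. Hence
$$
[y]\ge\|y\|-\frac\tau\pi\|\nabla y\|.
$$
Together with (2), this gives the first inequality in (5). For $y\ne0$, testing with $y$ gives $\|f_y^+\|_{W^\#}\ge[y]^2/\|\nabla y\|\ge\delta[y]$. ∎

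The geometry of $\Omega$ has entered only through $\lambda_n(W)$.

### 3.2 Choice of an indistinguishable pair

**Lemma 2.** *Consider a procedure with at most $m$ signed reductions. Let $n=m+1$ if it is batched, and $n=2m+1$ otherwise. Let $y\mapsto a_y$ and $y\mapsto b_y$ be linear maps from an $n$-dimensional space $U$ to $L^2(\Omega)$. Suppose that on each view either all $a_y$ vanish or all $b_y$ vanish. Then there is $y\ne0$ for which the procedure returns the same value on $a_y+b_y$ and on $a_y-b_y$.*

*Proof.* Let $P_a$ be the set of processors on whose views all $b_y$ vanish, and let $P_b$ contain the others. For the right-hand side $a_y+b_z$, summing separately over the two groups gives
$$
s_t=G_t^a(y;s_{<t})+G_t^b(z;s_{<t}).\tag{6}
$$
If reduction $t$ is even, both functions are even in their first argument.

Let $s_t(y)$ denote the results for $a_y+b_y$. It suffices to find $y\ne0$ such that
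$$
G_t^b(-y;s_{<t}(y))=G_t^b(y;s_{<t}(y))\quad\text{for every signed }t.\tag{7}
$$
Indeed, (7) holds automatically for even reductions. Induction in (6) then shows that $a_y+b_{-y}$ also produces the results $s_t(y)$.

We use the Borsuk–Ulam theorem: a continuous map from the unit sphere of an $n$-dimensional space to $\mathbb R^{n-1}$ takes equal values at some pair $\pm y$. For $m=0$ there is nothing to prove.

In the general case, apply the theorem to the at most $2m$ continuous functions
$$
y\mapsto G_t^a(y;s_{<t}(y)),\qquad y\mapsto G_t^b(y;s_{<t}(y)),\qquad t\text{ signed}.
$$
For the resulting $y$, we show by induction that $s_t(-y)=s_t(y)$ for all $t$. For a signed reduction this follows from the choice of $y$. For an even one it follows from $s_{<t}(-y)=s_{<t}(y)$. Equality of the second family of functions at $\pm y$ now gives (7).

In the batched case, the signed reductions use only results of the even reductions that precede them. These results agree at $y$ and $-y$ for every $y$. It is therefore enough to apply the theorem to the at most $m$ functions of the second family. ∎

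## 4 Optimal efficiency of the estimates

We first prove a lower bound that applies to all three quantities in (1). We then construct a matching estimate on the total error.

### 4.1 Lower bound

**Theorem 1.** *Consider a procedure of width $R$ with at most $m$ signed reductions. Let $n=m+1$ if it is batched, and $n=2m+1$ otherwise, and assume $n\le\dim W$. If*
$$
\|r\|_{W^\#}\le\eta\le C\|r\|_{-1}\tag{8}
$$
*for all $f\in L^2(\Omega)$ and $v_J=0$, then*
$$
C\ge\frac2{R\sqrt{\lambda_n(W)}}-\frac2\pi.\tag{9}
$$

*Proof.* Choose coordinates such that $\mathbf n=\mathbf e_1$. We may assume that the right-hand side of (9) is positive. Then $\delta>0$ in Lemma 1 for all small $\varepsilon$.

For $y\in U_n(W)$ let $a_y$ and $b_y$ be the restrictions of $f_y^+$ to the slabs with even and odd index, respectively. Then $f_y^\pm=a_y\pm b_y$. Lemma 2 gives $y\ne0$ with $\eta(f_y^+)=\eta(f_y^-)$. By (4), (5), and (8),
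$$
\delta[y]\le\|f_y^+\|_{W^\#}\le\eta(f_y^+)=\eta(f_y^-)\le C\frac\tau2[y].
$$
Since $[y]>0$ by (5), we have $C\ge2\delta/\tau$. Let $\varepsilon\to0$. ∎

By (1), an estimate with efficiency $C$ for any of the three quantities satisfies (8) with $W=V_0$. The theorem does not use shape regularity.

Efficiency for the total error is often stated up to an oscillation term $\mathrm{osc}_J\le h_J\|f\|$. This changes only the constant. Suppose that $h_J\le R$ and that the upper bound in (8) is replaced by $C(\|r\|_{-1}+\mathrm{osc}_J)$. The same proof with $\varepsilon=R$ gives $\delta\le C(1+\sqrt2)R$, that is,
$$
C\ge(\sqrt2-1)\Big(\frac1{R\sqrt{\lambda_n(W)}}-\frac2\pi\Big).
$$

### 4.2 A matching estimate on the total error

Let $\varphi_i$ be $L^2$-orthonormal Dirichlet eigenfunctions, so that $\|r\|_{-1}^2=\sum_i\langle r,\varphi_i\rangle^2/\lambda_i$. Fix $0<T<R$, put $\kappa=\sqrt{\lambda_{m+1}}$, and define
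$$
q(\xi)=\int_0^T\frac{\sinh(\kappa(T-t))}{\kappa\cosh(\kappa T)}\cos\big(t\sqrt{\xi-\kappa^2}\big)\,dt=\frac1\xi\left(1-\frac{\cos(T\sqrt{\xi-\kappa^2})}{\cosh(\kappa T)}\right).\tag{10}
$$
The second equality follows by integrating by parts twice. With $\beta=1/\cosh(\kappa T)$, we have
$$
1-\beta\le\xi q(\xi)\le1+\beta\qquad(\xi\ge\lambda_{m+1}).\tag{11}
$$
In particular, the bilinear form
$$
Q(g,g')=\sum_iq(\lambda_i)\langle g,\varphi_i\rangle\langle g',\varphi_i\rangle
$$
is bounded on $H^{-1}(\Omega)$. By (10) and finite propagation speed (Appendix A, Lemma 3), $Q(g,g')=0$ for $g,g'\in C_c^\infty(\Omega)$ whose supports are more than $T$ apart.

Take a finite smooth partition of unity $\{\chi_i\}$ on $\overline\Omega$, subordinate to open balls $O_i$ of diameter $(R-T)/2$. The functional $\chi_ir$ is determined by the data on $O_i\cap\Omega$. Multiplication by $\chi_i$ is continuous on $H^{-1}(\Omega)$, and $C_c^\infty(\Omega)$ is dense in this space. Therefore
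$$
Q(r,r)=\sum_{\operatorname{dist}(O_i,O_j)\le T}Q(\chi_ir,\chi_jr).
$$
This is a single even reduction, with views $(O_i\cup O_j)\cap\Omega$ of diameter at most $R$. The numbers
$$
s_\ell=\langle r,\varphi_\ell\rangle=\sum_i\langle r,\chi_i\varphi_\ell\rangle,\qquad \ell=1,\dots,m,
$$
require $m$ batched reductions with continuous summands. Set
$$
\eta^2=\sum_{\ell\le m}\frac{s_\ell^2}{\lambda_\ell}+\frac1{1-\beta}\Big(Q(r,r)-\sum_{\ell\le m}q(\lambda_\ell)s_\ell^2\Big).
$$
Since $(1+\beta)/(1-\beta)=\coth^2(\kappa T/2)$, inequality (11) gives the following.

**Estimate on total error 1.**
$$
\|\nabla(u-v_J)\|\le\eta\le\coth\Big(\frac{T\sqrt{\lambda_{m+1}}}2\Big)\|\nabla(u-v_J)\|.\tag{12}
$$

This estimate uses exact eigenfunctions and exact local evaluations. Its purpose is to identify the optimum; a finite-dimensional counterpart follows in Section 5.

Let $C_{\mathrm{opt}}(\Omega,R,m)$ be the infimum of the efficiencies for the total error over all procedures of range $R$ with at most $m$ signed reductions. Let $C^{\mathrm b}_{\mathrm{opt}}(\Omega,R,m)$ be the infimum over the batched ones.

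**Theorem 2.** *For every $\Omega$, $R>0$, and $m\ge0$, put $X=2/(R\sqrt{\lambda_{m+1}})$. Then*
$$
X-\frac2\pi\le C^{\mathrm b}_{\mathrm{opt}}\le\coth\frac1X\le X+1,\qquad \frac X6-\frac2\pi\le C_{\mathrm{opt}}\le C^{\mathrm b}_{\mathrm{opt}}.
$$

*Proof.* For the upper bounds let $T\to R$ in (12) and use $\coth t-1=2/(e^{2t}-1)\le1/t$. The lower bounds follow from Theorem 1 with $W=H_0^1(\Omega)$ and from $\lambda_{2m+1}\le36\lambda_{m+1}$ (Appendix A, Lemma 4). ∎

### 4.3 The worst domains

When the efficiency is close to one, an additive uncertainty of order one is too coarse. We now show that the hyperbolic cotangent cannot be lowered for any value of its argument, even by adaptive procedures.

**Theorem 3.** *For all $R,\lambda>0$ and $m\ge0$,*
$$
\sup_{\Omega:\ \lambda_{m+1}\ge\lambda}C_{\mathrm{opt}}(\Omega,R,m)=\sup_{\Omega:\ \lambda_{m+1}\ge\lambda}C^{\mathrm b}_{\mathrm{opt}}(\Omega,R,m)=\coth\frac{R\sqrt\lambda}2.
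$$

*Proof.* By Theorem 2, only a lower bound on the first supremum is needed. Put $\kappa=\sqrt\lambda$ and $n=2m+1$. Fix $\tau>R$ and an integer $N>n$. Let $G\subset\mathbb R^{d-1}$ be a cube with first Dirichlet eigenvalue $\lambda$ and normalized eigenfunction $\psi$. The channel $\Omega=(0,N\tau)\times G$ has $\lambda_1>\lambda$.

For $\mathbf c\in\mathbb R^{N-1}$ define
$$
\langle g_{\mathbf c}^\pm,w\rangle=\sum_{j=1}^{N-1}(\pm1)^jc_j\int_Gw(j\tau,x')\psi(x')\,dx'.
$$
The solution with right-hand side $g_{\mathbf c}^+$ is $z(x_1)\psi(x')$, where $-z''+\kappa^2z=\sum_jc_j\delta_{j\tau}$. Solving between consecutive points, we find that the values $z_j=z(j\tau)$ satisfy
$$
c_j=\frac\kappa{\sinh(\kappa\tau)}\big(2\cosh(\kappa\tau)z_j-z_{j-1}-z_{j+1}\big),\qquad z_0=z_N=0.
$$
Moreover, $\|g_{\mathbf c}^+\|_{-1}^2=\sum_jc_jz_j$. Let $\mathbf E=\operatorname{tridiag}(\frac12,0,\frac12)$. Conjugation by $\operatorname{diag}((-1)^j)$ changes $\mathbf E$ to $-\mathbf E$, so
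$$
\|g_{\mathbf c}^\pm\|_{-1}^2=\frac{\sinh(\kappa\tau)}{2\kappa}\,\mathbf c^*\big(\cosh(\kappa\tau)\mathbf I\mp\mathbf E\big)^{-1}\mathbf c.
$$
The eigenvalues of $\mathbf E$ are $\cos(\pi\ell/N)$, $1\le\ell<N$. Let $U$ be spanned by the eigenvectors with $\ell\le n$. For $0\ne\mathbf c\in U$,
$$
\frac{\|g_{\mathbf c}^+\|_{-1}^2}{\|g_{\mathbf c}^-\|_{-1}^2}\ge\frac{\cosh(\kappa\tau)+\cos(\pi n/N)}{\cosh(\kappa\tau)-\cos(\pi n/N)}.\tag{13}
$$

Replace each $\delta_{j\tau}$ by $\varepsilon^{-1}\mathbf 1_{(j\tau,j\tau+\varepsilon)}$, where $0<\varepsilon\le\tau-R$. This produces $L^2$-functions within distance $\sqrt\varepsilon\,|\mathbf c|$ of $g_{\mathbf c}^\pm$ in $H^{-1}(\Omega)$. Lemma 2 applies to them for every procedure of range $R$ with at most $m$ signed reductions.

The approximation is uniform on the unit sphere of $U$. Letting $\varepsilon\to0$ therefore shows that $C_{\mathrm{opt}}^2$ is at least the right-hand side of (13). As $N\to\infty$ and $\tau\to R$, this tends to $\coth^2(\kappa R/2)$. ∎

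Thus efficiency $\sqrt{1+\theta}$ on all these domains requires $R\sqrt\lambda\ge2\operatorname{arsinh}(\theta^{-1/2})$.

## 5 Cost of the term associated with the coarsest level

We now compare the lower bound with the PCG procedure of [1] and with its deflated variant. The upper bound is a standard Chebyshev argument. It assumes exact arithmetic and exact eigenpairs.

### 5.1 Deflated conjugate gradients

Let $\mathbf L$ be the diagonal matrix whose entries are the integrals of the hat functions of $V_0$. Let $\mathbf A_0\mathbf y_i=\nu_i\mathbf L\mathbf y_i$, with $\mathbf L$-orthonormal eigenvectors and $\nu_1\le\dots\le\nu_{N_0}<\bar\nu$. Fix $m<N_0$ and put $s_i=\mathbf y_i^*\mathbf r_0$. Then
$$
\mathbf r_0^*\mathbf A_0^{-1}\mathbf r_0=\sum_{i\le m}\frac{s_i^2}{\nu_i}+\int\frac{d\varrho(\xi)}\xi,\qquad \varrho=\sum_{i>m}s_i^2\delta_{\nu_i}.
$$

Apply $k\ge1$ iterations of PCG, with preconditioner $\mathbf L$ and zero initial guess, to the right-hand side $\mathbf r_0-\sum_{i\le m}s_i\mathbf L\mathbf y_i$. We use the following facts [15, 16].

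If $\varrho$ has at most $k$ support points, PCG yields the exact integral $\mu_k^2$, and we set $\zeta_k=0$. Otherwise it yields the $k$-point Gauss approximation $\mu_k^2$ and the $(k+1)$-point Gauss–Radau approximation $\mu_k^2+\zeta_k^2$ with prescribed node $\nu_{m+1}$. These are lower and upper bounds on the integral. Both rules have positive weights, have their nodes in $[\nu_{m+1},\bar\nu]$, and are exact for polynomials of degree $2k-1$.

In either case $\mu_k$ and $\zeta_k$ are determined by the moments
$$
\int\xi^j\,d\varrho=\mathbf r_0^*\mathbf L^{-1}(\mathbf A_0\mathbf L^{-1})^j\mathbf r_0-\sum_{i\le m}\nu_i^js_i^2,\qquad 0\le j\le2k.
$$
The first term on the right is an inner product of two vectors, each requiring at most $k$ products with $\mathbf A_0$. Hence
$$
\eta_{k,m}^2=\sum_{i\le m}\frac{s_i^2}{\nu_i}+\mu_k^2+\zeta_k^2
$$
defines a batched $k$-step procedure with at most $m$ signed reductions.

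Write $\nu=\nu_{m+1}$. Using the Chebyshev polynomial $T_{2k}$, define a polynomial $p$ of degree $2k-1$ by
$$
1-\xi p(\xi)=T_{2k}\Big(\frac{\bar\nu+\nu-2\xi}{\bar\nu-\nu}\Big)\Big/T_{2k}\Big(\frac{\bar\nu+\nu}{\bar\nu-\nu}\Big).
$$
We have $\operatorname{arcosh}\frac{\bar\nu+\nu}{\bar\nu-\nu}=2\operatorname{artanh}\sqrt{\nu/\bar\nu}\ge2\sqrt{\nu/\bar\nu}$. Thus, on $[\nu,\bar\nu]$,
$$
|1-\xi p(\xi)|\le\beta_k:=1/\cosh\big(4k\sqrt{\nu/\bar\nu}\big).
$$
Applying the two quadrature rules to $p$ gives
$$
(1-\beta_k)(\mu_k^2+\zeta_k^2)\le\int p\,d\varrho\le(1+\beta_k)\mu_k^2.\tag{14}
$$
This yields the following.

**Estimate on the coarsest-level term 1.**
$$
\|r\|_{V_0^\#}\le\eta_{k,m}\le\coth\big(2k\sqrt{\nu_{m+1}/\bar\nu}\big)\,\|r\|_{V_0^\#}.\tag{15}
$$

By (14), $\zeta_k^2\le\theta\mu_k^2$, and hence (3), holds as soon as
$$
k\ge\tfrac12\sqrt{\bar\nu/\nu_{m+1}}\;\operatorname{arsinh}(\theta^{-1/2}).\tag{16}
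$$

### 5.2 Comparison with the lower bound

By a *grid mesh* we mean a mesh of a union of cubes of a Cartesian grid with spacing $h$, each divided into $d!$ simplices along the direction $(1,\dots,1)$. On such a mesh $\mathbf L=h^d\mathbf I$, and $\mathbf L^{-1}\mathbf A_0$ is the $(2d+1)$-point difference operator. We then take $\bar\nu=4d/h^2$.

**Theorem 4.** *Let $k\ge1$, $0\le m<N_0$, and $\lambda=\lambda_{m+1}(V_0)$. Let $C_{k,m}$ be the optimal efficiency for the coarsest-level term among batched $k$-step procedures with at most $m$ signed reductions. Let $C_{k,m}^{\mathrm{CG}}$ be the smallest efficiency constant of $\eta_{k,m}$. Then*
$$
\frac1{(k+1)h_0\sqrt\lambda}-\frac2\pi\le C_{k,m}\le C_{k,m}^{\mathrm{CG}}\le1+\frac{\sqrt{\bar\nu}}{2k}\Big(\frac1{\sqrt\lambda}+h_0\Big).\tag{17}
$$
*On a grid mesh,*
$$
\frac{\sqrt d}{(k+d)h\sqrt\lambda}-\frac2\pi\le C_{k,m}\le C_{k,m}^{\mathrm{CG}}\le\frac{\sqrt d}{kh\sqrt\lambda}+1+\frac dk.\tag{18}
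$$
*The lower bounds also hold for estimates on the algebraic and total errors. For procedures that are not batched they hold with $\lambda=\lambda_{2m+1}(V_0)$, provided $2m+1\le N_0$.*

*Proof.* The upper bounds follow from (15), from $\coth t\le1+1/t$, and from $\nu_{m+1}^{-1/2}\le\lambda^{-1/2}+h_0$ (Appendix A, Lemma 5). On a grid mesh $h_0=\sqrt d\,h$.

The lower bound in (17) is Theorem 1 with $W=V_0$ and $R=2(k+1)h_0$. On a grid mesh, one step along a nonzero entry of $\mathbf A_0$ changes $x_1+\dots+x_d$ by at most $h$. Within a patch, this sum differs from its value at the central node by at most $dh$. The procedure therefore has width $2(k+d)h/\sqrt d$ in the direction $(1,\dots,1)/\sqrt d$. Theorem 1 gives (18), and also the last two assertions. ∎

On a shape-regular quasi-uniform mesh, the inverse inequality and Lemma 5 allow us to take $\bar\nu$ of order $h_0^{-2}$. Since $C_{k,m}\ge1$, (17) gives
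$$
C_{k,m}\simeq C_{k,m}^{\mathrm{CG}}\simeq1+\frac1{kh_0\sqrt{\lambda_{m+1}(V_0)}}.
$$
The constants depend only on $d$, shape regularity, and quasi-uniformity. On grid meshes even the leading constant is optimal: $C_{k,m}^{\mathrm{CG}}/C_{k,m}\to1$ when $k\to\infty$ and $kh\sqrt\lambda\to0$.

Consider now $m=0$. Any $k$-step procedure with efficiency $C$ for the algebraic error must satisfy
$$
k+1\ge\frac1{(C+1)h_0\sqrt{\lambda_1(V_0)}}.
$$
For fixed $\theta$ and $C$ on quasi-uniform meshes, this matches the order in (16). No other stopping criterion, quadrature bound, or local preconditioner can reduce the order of the worst-case number of exchanges. After the number of iterations in (16), PCG has also solved the coarsest problem to relative accuracy $\sqrt\theta$ in the energy norm. In this setting, estimating the error requires the same order of exchanges as solving.

Signed reductions do help, by the following amount.

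**Corollary 1.** *Let $\mathcal T_0$ be a grid mesh of the unit cube, $k\ge1$, and $m<N_0$. Every $k$-step procedure with at most $m$ signed reductions and efficiency $C$ for one of the quantities in (1) satisfies*
$$
k^d(m+1)\ge c\,C^{-d}N_0,
$$
*where $c>0$ depends only on $d$. Conversely, if $k^d(m+1)\ge N_0$, then $C_{k,m}^{\mathrm{CG}}$ is bounded by a constant depending only on $d$.*

*Proof.* The numbers $\nu_i$ are $4h^{-2}\sum_{j=1}^d\sin^2(\pi\ell_jh/2)$, where $\ell\in\{1,\dots,h^{-1}-1\}^d$. Each lies between $4|\ell|^2$ and $\pi^2|\ell|^2$. Counting the indices and using Lemma 5 gives $\lambda_n(V_0)\simeq n^{2/d}$ for $n\le N_0$. Also $N_0\simeq h^{-d}$. Both statements now follow from Theorem 4; the first is trivial when $2m+1>N_0$. ∎

For a sufficiently large fixed efficiency, the least possible value of $k+m$ is thus of order $N_0^{1/(d+1)}$. Without signed reductions it is of order $N_0^{1/d}$.

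### 5.3 Comparison with reported iteration counts

The experiments in [1, Section 6.2] use the unit cube and $\theta=0.1$. Assume, as the reported problem sizes suggest, that the coarsest meshes are grid meshes, and that the preconditioner is a multiple of the identity. Then $\sqrt{\bar\nu/\nu_1}=1/\sin(\pi h/2)$, and (16) with $m=0$ gives the following values.

| $N_0$ | 125 | 1 331 | 12 167 | 103 823 | 857 375 |
|---|---|---|---|---|---|
| iterations sufficient by (16) | 4 | 8 | 15 | 29 | 58 |
| largest count reported in [1] | 3 | 7 | 13 | 27 | 54 |

Our lower bounds concern the worst residual. The table indicates that residuals produced by V-cycles can be nearly as expensive.

## 6 Finite word length and randomized estimates

We finally replace continuity by a bound on the number of bits. In a *$B$-bit procedure*, the contributions to reduction $t$ are words of $\ell_t$ bits, with $\sum_t\ell_t\le B$. All reductions are now counted. The contributions are arbitrary functions of the local data, the earlier results, and a shared random seed.

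The words are combined by a binary operation on $\ell_t$-bit words, in an order that the procedure does not control. Floating-point addition is an example. For an associative and commutative operation, the order is irrelevant.

Finitely many bits cannot represent errors of all magnitudes. To show that this is not the cause of the lower bound, we use bounded data and an absolute threshold for the estimate.

**Theorem 5.** *Consider a $B$-bit procedure of width $R$. Let $n=2B+3\le\dim W$ and*
$$
0<C<\frac1{4R\sqrt{\lambda_n(W)}}-\frac65.
$$
*Then there are an order of evaluation and data with $v_J=0$ and $\|f\|\le2$ for which one of the following holds:*

*(a) $\|r\|_{-1}\le R$, but $\eta>CR$ with probability greater than $1/2$;*

*(b) $\eta<\|r\|_{W^\#}$ with probability at least $2^{-2B-3}$.*

*Proof.* Use the notation of the proof of Theorem 1, with $\varepsilon=R$ and $\tau=2R$. Then $\delta>0$, so $[\cdot]$ is a norm on $U_n(W)$. A maximal $\frac12$-separated subset of its unit ball has at least $2^n$ elements, by comparison of volumes. Let $Y$ be such a set. For $y,z\in Y$ put
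$$
f_{y,z}=a_y-b_z=f^+_{(y-z)/2}+f^-_{(y+z)/2}.
$$
Lemma 1 gives $\|f_{y,z}\|^2=\|a_y\|^2+\|b_z\|^2\le4$ and $\|f_{y,y}\|_{-1}\le R$. For $y\ne z$ it gives
$$
\|f_{y,z}\|_{W^\#}\ge\frac\delta4-R=\frac1{4\sqrt{\lambda_n(W)}}-\Big(1+\frac1{2\pi}\Big)R>CR.\tag{19}
$$

Evaluate each reduction first within the groups $P_a$ and $P_b$ of Lemma 2, and then combine the two partial results. Fix the seed. The *record* of $y$ is the list of all partial results for $f_{y,y}$. There are at most $4^B$ records. If $y$ and $z$ have the same record, induction over the reductions shows that $f_{y,z}$ produces it too. It therefore produces the same output.

Let $\vartheta$ be the fraction of $y\in Y$ with $\eta(f_{y,y})\le CR$. If (a) fails for every $f_{y,y}$, then the mean of $\vartheta$ over the seed is at least $1/2$.

By the Cauchy–Schwarz inequality, at least a fraction $\vartheta^24^{-B}$ of the pairs in $Y^2$ consists of two such elements with equal records. The diagonal accounts for a fraction at most $2^{-n}$. By (19), each remaining pair has $\eta(f_{y,z})<\|f_{y,z}\|_{W^\#}$. Averaged over the seed, the fraction of these pairs is at least
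$$
\tfrac14\,4^{-B}-2^{-n}=2^{-2B-3}.
$$
Hence (b) holds for some pair. ∎

For a deterministic guaranteed bound, (b) is impossible, and we obtain a lower bound of the same form as (9).

Giving up the guarantee does change the situation. The estimate of Smetana, Zahm and Patera [17, Section 2] uses $K\ge3$ inner products with precomputed solutions for Gaussian right-hand sides. For any fixed residual and $w>\sqrt{\mathrm e}$, it lies within a factor $w$ of the algebraic error except with probability at most $(\sqrt{\mathrm e}/w)^K$. Theorem 5 shows that, below the threshold it states, the failure probability cannot decay faster than exponentially in the number of bits.

## 7 Conclusions

For the Dirichlet Poisson problem and the procedures of Section 2, the best efficiency of a guaranteed error estimate is governed by the product $R\sqrt{\lambda_{m+1}}$. For the total error and batched procedures, it is determined on every domain up to an additive constant of at most one. Its worst value over domains is determined exactly, with or without batching.

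On quasi-uniform meshes, the growth of the number of exchanges in the procedure of [1] is unavoidable as long as only sign-insensitive sums are used. Deflation reduces it, and on the cube it attains the optimal balance between exchanges and signed reductions.

The results count the range of local communication and the amount of nonlocal information. They are not bounds on running time, since a machine may send many long-range messages at once. Two questions remain open. We do not know whether $\lambda_{2m+1}$ can be replaced by $\lambda_{m+1}$ in Theorem 1 for adaptive procedures. On strongly graded meshes the two sides of (17) need not match, and we do not determine the optimal number of exchanges there.

## Appendix A Auxiliary results

Results of the following kind are well known. We include short proofs of the forms used above.

**Lemma 3 (Finite propagation speed).** *Let $\lambda>0$ and $g\in C_c^\infty(\Omega)$. For $t\ge0$, the function*
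$$
w(t)=\sum_i\cos\big(t\sqrt{\lambda_i-\lambda}\big)\langle g,\varphi_i\rangle\varphi_i
$$
*vanishes almost everywhere at distance greater than $t$ from $\operatorname{supp}g$.*

*Proof.* The function $g$ lies in the domain of every power of the Dirichlet Laplacian. Hence $w$ is smooth in time with values in $H_0^1(\Omega)$. It satisfies $\ddot w=\Delta w+\lambda w$, $w(0)=g$, and $\dot w(0)=0$.

Let $\rho(x)=\operatorname{dist}(x,\operatorname{supp}g)$ and $\alpha>0$, and set
$$
E(t)=\int_\Omega e^{\alpha\rho}\big(\dot w^2+|\nabla w|^2+w^2\big).
$$
Integration by parts and $|\nabla\rho|\le1$ give
$$
\dot E=\int_\Omega e^{\alpha\rho}\big(2(\lambda+1)w\dot w-2\alpha\dot w\,\nabla\rho\cdot\nabla w\big)\le(\alpha+\lambda+1)E.
$$
Therefore $\int_\Omega e^{\alpha(\rho-t)}w(t)^2\le e^{(\lambda+1)t}E(0)$. The right-hand side does not depend on $\alpha$. Let $\alpha\to\infty$. ∎

**Lemma 4.** *For every $n\ge1$, $\lambda_{2n}\le36\lambda_n$.*

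*Proof.* Put $\kappa=\sqrt{\lambda_n}$. For $y,z$ in the complex span of the first $n$ eigenfunctions, let $w=ye^{2\mathrm i\kappa x_1}+ze^{-2\mathrm i\kappa x_1}$. Integration by parts gives
$$
\Big|\int_\Omega y\bar z\,e^{4\mathrm i\kappa x_1}\Big|\le\frac{\|\nabla y\|\|z\|+\|y\|\|\nabla z\|}{4\kappa}\le\tfrac12\|y\|\|z\|.
$$
Hence $\|w\|^2\ge\frac12(\|y\|^2+\|z\|^2)$, and the functions $w$ form a space of complex dimension $2n$. Moreover,
$$
\|\nabla w\|^2\le9\kappa^2(\|y\|+\|z\|)^2\le36\kappa^2\|w\|^2.
$$
The min–max principle completes the proof. ∎

**Lemma 5 (Mass lumping).** *For $1\le n\le N_0$,*
$$
\nu_n\le\lambda_n(V_0)\le(d+2)\nu_n,\qquad \nu_n^{-1}\le\lambda_n(V_0)^{-1}+h_0^2.
$$

*Proof.* Let $w\in V_0$ have coefficient vector $\mathbf w$ and vertex values $w_0,\dots,w_d$ on an element $K$. With $c_K=|K|/((d+1)(d+2))$,
$$
\int_Kw^2=c_K\Big(\sum_iw_i^2+\Big(\sum_iw_i\Big)^2\Big).
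$$
The contribution of $K$ to $\mathbf w^*\mathbf L\mathbf w$ is $c_K(d+2)\sum_iw_i^2$. It exceeds the integral by
$$
c_K\sum_{i<j}(w_i-w_j)^2\le h_0^2\int_K|\nabla w|^2.
$$
Summation over the elements yields
$$
\|w\|^2\le\mathbf w^*\mathbf L\mathbf w\le\min\big\{(d+2)\|w\|^2,\ \|w\|^2+h_0^2\|\nabla w\|^2\big\}.
$$
Divide by $\|\nabla w\|^2$ and apply the min–max principle. ∎
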